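# Direct adaptive optimal control of partially unknown nonlinear systems with an imperfect Critic: a stabilizing algorithm and the price of adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online optimal regulation of continuous-time input-affine systems with known input dynamics, unknown drift and noise-free state measurements. The Critic is linear in $L$ weights from a known compact set. The candidate Critics are proper, positive definite and mutually comparable, and the control effort of their Actors is bounded by a multiple of the state penalty. Some candidate is assumed to solve the Hamilton–Jacobi–Bellman equation globally with relative residual at most a known $\varepsilon<1$. We give an event-triggered Actor/Critic controller, based on nonconvex optimization, which regulates the state from every initial condition and is near-optimal after finitely many failed evaluations. It uses no initial admissible policy, excitation, restart or model of the drift. We then determine the order of the best achievable ratio between incurred and optimal cost, in the worst case over designs whose dimension may grow with $L$. For $\varepsilon=L^{-\alpha}$ this ratio is $\exp\Theta(L^2)$ if $\alpha>1$ and $\exp\exp(L^{1-\alpha+o(1)})$ if $0<\alpha<1$. For fixed $\varepsilon\in(0,1)$ it is $\exp\exp\Theta(L)$. The lower bounds hold for all causal controllers, including randomized ones.

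**Keywords:** Direct adaptive optimal control; Integral reinforcement; Approximation error; Transient performance; Lower bounds

## 1. Introduction

A controller which learns while it operates pays for its mistakes through the state of the plant. An indirect adaptive controller spends this learning period identifying a model. A direct adaptive optimal controller learns the cost function instead. The attraction of the direct approach is that its difficulty should depend on the complexity of the cost function, however complicated the dynamics may be.

Vrabie and Lewis (2009) brought this approach to continuous-time nonlinear systems with unknown drift, by writing the Bellman equation over a finite interval. Their goal was a controller which approaches optimality online, keeps the loop stable, and tolerates an imperfect Critic. Their algorithm starts from an admissible policy and uses data spread over the operating region. Their analysis lets the number of weights tend to infinity. It leaves open whether an approximately correct Critic is by itself sufficient for adaptation, and how accurate it has to be.

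Later designs exchange some of these requirements for others. Vamvoudakis and Lewis (2010) use persistent excitation. Kamalapurkar, Walters, and Dixon (2013) and Lopez and Slotine (2021) parameterize the plant. Jiang and Jiang (2015) obtain global stability for polynomial systems from a stabilizing initial policy. Bian and Jiang (2022) remove the initial policy but require sufficiently rich data.

Our controller draws on two other lines of work. The first is switching among controllers until the data stop falsifying them (Fu & Barmish, 1986; Safonov & Tsao, 1997; Angeli & Mosca, 2002). For parameterized plants, mistake bounds of this kind were proved by Ho, Le, Doyle, and Yue (2021). The second is optimistic selection (Kumar & Becker, 1982). Wen and Van Roy (2013) and Du, Lee, Mahajan, and Wang (2020) bound the number of suboptimal episodes when learning value functions of deterministic discrete-time systems. There the state is reset, so mistakes do not compound.

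Two kinds of lower bound are close to ours. For discrete-time problems with $L$ linear features, learning can become exponentially slow once the approximation error is well above $L^{-1/2}$ (Du, Kakade, Wang, & Yang, 2020; Lattimore, Szepesvári, & Weisz, 2020). For unknown discrete-time linear systems, a transient exponential in the dimension is unavoidable (Chen & Hazan, 2021). Chen, Ghai, Hazan, and Megretski (2021) study nearly linear, fully actuated plants. They obtain a singly exponential gain for small model error and a doubly exponential *upper* bound for constant model error.

In this paper we show that an approximately correct Critic is sufficient for adaptation, under the growth conditions of Assumption 1, and we find the price. Let $\Pi$ be the best achievable worst-case ratio of incurred to optimal cost, and let $\varepsilon$ be the relative residual of the best Critic.

| Accuracy of the Critic | Price of adaptation $\Pi$ |
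|---|---|
| $0\le\varepsilon\le L^{-\alpha}$, $\alpha>1$ | $\exp\Theta(L^2)$ |
| $\varepsilon=L^{-\alpha}$, $0<\alpha<1$ | $\exp\exp(L^{1-\alpha+o(1)})$ |
| $\varepsilon\in(0,1)$ fixed | $\exp\exp\Theta(L)$ |

The critical accuracy is therefore $1/L$ rather than $L^{-1/2}$. This shift comes from the quadratic term of the Hamilton–Jacobi–Bellman (HJB) equation. The hard plants have $O(L)$ states and inputs. The main difficulty in constructing them is that a continuous-time controller with unbounded input can probe very many states in a short time. Our plants hide their information behind a variable whose speed is bounded whatever the input.

Section 2 formulates the problem. Section 3 presents the algorithm and its convergence, and Section 4 proves the lower bound. Section 5 discusses implementation. Section 6 gives two further hard examples. One has a constant input matrix, and the other grants the learner an admissible policy and restarts.

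## 2. Background and problem formulation

Consider the system and cost

$$\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty r(x,u)\,dt,\qquad r(x,u)=Q(x)+|u|_R^2, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $|u|_R^2=u^{\mathrm T}Ru$ with $R\succ0$. The functions $f,g$ are locally Lipschitz, $f(0)=0$, and $Q$ is continuous and positive definite. Let $V^*(x_0)$ be the infimum of $J$ over inputs for which $x(0)=x_0$ and $x(t)\to0$. No smoothness of $V^*$ is assumed.

Let $\varphi:\mathbb R^n\to\mathbb R^L$ have a locally Lipschitz Jacobian, and let $W\subset\mathbb R^L$ be compact. The Critic, Actor and HJB residual associated with $w$ are

$$V_w=w^{\mathrm T}\varphi,\qquad \mu_w=-\tfrac12R^{-1}g^{\mathrm T}\nabla V_w,\qquad H_w=Q+\nabla V_w^{\mathrm T}f-|\mu_w|_R^2. \tag{2}$$

We call the known data $(g,Q,R,\varphi,W)$ a *design*. The following standing assumption does not involve $f$.

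**Assumption 1.** Each $V_w$, $w\in W$, is positive definite and radially unbounded. There are constants $\kappa\ge1$ and $\beta\ge0$ such that

$$V_w\le\kappa V_{w'},\qquad |\mu_w|_R^2\le\beta Q\qquad\text{for all }w,w'\in W.$$

This holds, for instance, for any compact set of positive definite quadratic forms when $g$ is bounded and $Q$ is quadratic.

**Definition 1** (*Imperfect representation*). A drift belongs to $\mathcal F_\varepsilon$ if there is $w^*\in W$ with $|H_{w^*}|\le\varepsilon Q$ on $\mathbb R^n$.

Equivalently, $V_{w^*}$ solves the HJB equation exactly for a state penalty within relative distance $\varepsilon$ of $Q$. This constrains only one scalar component of $f$ at each state. We assume $\varepsilon<1$, which is necessary because $f=0$, $g=0$ gives $H_w=Q$.

**Lemma 1.** *Along every trajectory of (1),*

$$\frac{d}{dt}V_w(x)=H_w(x)-r(x,u)+|u-\mu_w(x)|_R^2. \tag{3}$$

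*If $f\in\mathcal F_\varepsilon$, then for $s\le t$*

$$V_{w^*}(x(s))\le(1+\varepsilon)\int_s^t r\,d\tau+V_{w^*}(x(t)), \tag{4}$$

*and $(1-\varepsilon)V^*\le V_{w^*}\le(1+\varepsilon)V^*$.*

**Proof.** Since $\nabla V_w^{\mathrm T}gu=-2\mu_w^{\mathrm T}Ru$, completing the square gives (3). Integrating and using $H_{w^*}\ge-\varepsilon r$ gives (4), and hence $V_{w^*}\le(1+\varepsilon)V^*$. Under $u=\mu_{w^*}$ we have $\dot V_{w^*}\le-(1-\varepsilon)r$. This policy is therefore globally stabilizing, with cost at most $V_{w^*}/(1-\varepsilon)$. □

A *controller* is any causal rule which computes the input from the continuously observed state and a random seed. It may know the design and $\varepsilon$. We require that, for each drift and seed, the closed loop have a unique maximal solution. This solution may end in finite time only through an unbounded state or infinite input energy. In that case the cost and the later state norms are counted as infinite.

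**Definition 2** (*Price of adaptation*). For fixed $\kappa,\beta$, let

$$\Pi(L,\varepsilon)=\sup_{\text{designs}}\ \inf_{\text{controllers}}\ \sup_{f\in\mathcal F_\varepsilon,\ x_0\ne0}\ \frac{\mathbb E\,J}{V^*(x_0)}.$$

The designs have $L$ weights, satisfy Assumption 1, and may have any $n$ and $m$.

## 3. Integral reinforcement algorithm without an initial admissible policy

### 3.1. The algorithm

Choose $\eta\in(\varepsilon,1)$. Set $t_0=0$ and $W_0=W$, and suppose $x_0\ne0$. For $i=0,1,\dots$ perform the following steps.

1. *(Policy selection)* Choose $w_i$ minimizing $V_w(x(t_i))$ over $W_i$, and denote the minimum by $a_i$. Apply $u=\mu_{w_i}(x)$.

2. *(Policy evaluation)* Monitor the reinforcement and the temporal difference error,
$$\rho_i(t)=\int_{t_i}^t r\,d\tau,\qquad e_i(t)=\rho_i(t)+V_{w_i}(x(t))-a_i.$$
Let $t_{i+1}$ be the first time at which $\rho_i=a_i/2$ or $e_i=\eta a_i/2$. The evaluation *fails* if the second equality holds.

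3. *(Elimination)* If the evaluation did not fail, set $W_{i+1}=W_i$. Otherwise set $W_{i+1}=\{w\in W_i:|\delta_i(w)|\le\varepsilon a_i/2\}$, where

$$\delta_i(w)=V_w(x(t_{i+1}))-V_w(x(t_i))+\int_{t_i}^{t_{i+1}}\big(r-|\mu_{w_i}-\mu_w|_R^2\big)\,d\tau. \tag{5}$$

The function $\delta_i$ is a quadratic polynomial in $w$, and computing it requires no knowledge of $f$. If $W_{i+1}$ is empty, the Actor is frozen. The next lemma excludes this case on $\mathcal F_\varepsilon$.

**Lemma 2.** *If $f\in\mathcal F_\varepsilon$, then $w^*\in W_i$, $a_i>0$ and $t_{i+1}<\infty$ for all $i$.*

**Proof.** We argue by induction. If $w^*\in W_i$, then $a_i\le V_{w^*}(x(t_i))$. During evaluation $i$,

$$\rho_i(t)+V_{w_i}(x(t))\le(1+\eta/2)a_i, \tag{6}$$

so the state is bounded. If the evaluation never ended, then $\int Q\le a_i/2$ and thus $\liminf|x(t)|=0$. Eq. (4) would give $a_i\le(1+\varepsilon)a_i/2$, which is impossible.

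By (3), $|\delta_i(w^*)|=|\int H_{w^*}|\le\varepsilon a_i/2$, so $w^*\in W_{i+1}$. Finally, the origin is an equilibrium of a locally Lipschitz closed loop, so $x(t_{i+1})\ne0$. □

### 3.2. The number of failed evaluations

The following counting result combines the determinant argument for the eluder dimension (Russo & Van Roy, 2013) with the entrywise powers used by Alon (2009).

**Lemma 3.** *Let $h_1,\dots,h_N$ be polynomials of degree at most two on $\mathbb R^L$, and let $0<\sigma<1\le B$. Suppose there are points $w_1,\dots,w_N$ with*

$$h_i(w_i)=1,\qquad |h_i(w_j)|\le\sigma\ \ (j>i),\qquad |h_i(w_j)|\le B\ \ (\text{all }i,j).$$

*Then for every integer $k\ge1$, with $D=\binom{L+2k}{2k}$,*

$$N\log_2\Big(1+\frac1{2N\sigma^{2k}}\Big)\le D\log_2\big(1+(B/\sigma)^{2k}\big). \tag{7}$$

The proof is in the Appendix.

**Theorem 1.** *Let $f\in\mathcal F_\varepsilon$, $\sigma=\varepsilon/\eta$ and $B=(3\kappa+4\beta)/\eta$. The total number $N$ of failed evaluations is finite and satisfies the following bounds.*

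i. *If $\varepsilon=0$, then $N\le L(L+3)/2$.*

ii. *If $\kappa,\beta,\eta$ and $\alpha>1$ are fixed and $\varepsilon\le L^{-\alpha}$, then $N=O(L^2)$.*

iii. *If $0<\sigma\le1/22$, then $N\le\sigma^{-2k}$ with $k=\lceil\max\{11\sigma L,\ \log_2\log_2(2B/\sigma)\}\rceil$.*

iv. *If $0<\sigma<1$, then $N\le e^{C'L}$, where $C'$ depends only on $\sigma$ and $B$.*

**Proof.** For each failed evaluation put $h_i=2\delta_i/(\eta a_i)$. Then $h_i(w_i)=1$, and elimination gives $|h_i(w_j)|\le\sigma$ for every later $j$. Assumption 1 and (6) give, on $W$,

$$-\kappa a_i-2\beta a_i\le\delta_i(w)\le\tfrac32\kappa a_i.$$

Hence $|h_i|\le B$ on $W$, and Lemma 3 applies to every finite initial sequence of failures.

i. The matrix $(h_i(w_j))$ is triangular with unit diagonal, so the $h_i$ are linearly independent. They lie in the space of quadratics vanishing at $w^*$, which has dimension $L(L+3)/2$.

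ii. Apply (7) to the first $jL^2$ failures, with $k=1$ and with $\sigma$ increased to $L^{-\alpha}/\eta$. The left side is $(j(2\alpha-2)+o(1))L^2\log_2L$. The right side is $(\alpha+o(1))L^2\log_2L$. For a fixed integer $j>\alpha/(2\alpha-2)$ and large $L$, there cannot be that many failures.

For the remaining parts let $\ell=\log_2(2B/\sigma)$, so that the right side of (7) is at most $2k\ell D$. Suppose that

$$8k\ell D\sigma^{2k}\le1. \tag{8}$$

Then $N_0=\lfloor2k\ell D\rfloor+1$ satisfies $2N_0\sigma^{2k}\le1$ and so violates (7). Therefore $N\le2k\ell D\le\sigma^{-2k}$.

iii. We have $D\sigma^{2k}\le\big(e\sigma(1+L/2k)\big)^{2k}\le16^{-k}$. Since $\ell\le2^k$ and $8k\le8^k$, condition (8) holds.

iv. Take $k=jL$, so that $D\le(e(1+2j))^L$. The left side of (8) is at most $\big(16ej\ell(1+2j)\sigma^{2j}\big)^L$. This is at most one for some $j$ depending only on $\sigma$ and $B$. □

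### 3.3. Stability and convergence of the algorithm

**Theorem 2.** *Let $f\in\mathcal F_\varepsilon$ and $\lambda=(1+\eta)/2$. Let $N_i$ be the number of failures among evaluations $i,i+1,\dots$. Then $t_i\to\infty$, $x(t)\to0$, and*

$$V_{w^*}(x(t))\le(2\kappa)^{N+1}\lambda^i\,V_{w^*}(x_0)\qquad(t_i\le t\le t_{i+1}), \tag{9}$$

$$\int_{t_i}^\infty r\,dt\le(2\kappa)^{N_i}\,\frac{1+\varepsilon}{1-\eta}\,V^*(x(t_i)). \tag{10}$$

*In particular, from every sampling instant after the last failure, the remaining cost is within the factor $(1+\varepsilon)/(1-\eta)$ of optimal.*

**Proof.** If evaluation $i$ does not fail, then $\rho_i(t_{i+1})=a_i/2$ and $w_i$ remains available. Hence $a_{i+1}\le V_{w_i}(x(t_{i+1}))\le\lambda a_i$. If it fails, (6) gives $a_{i+1}\le\kappa(1+\eta/2)a_i\le2\kappa\lambda a_i$. Consequently

$$a_j\le(2\kappa)^{N_i}\lambda^{j-i}a_i\qquad(j\ge i).$$

Together with (6) and $a_0\le V_{w^*}(x_0)$, this proves (9). Evaluation $j$ costs at most $a_j/2$. Summing the geometric series and using $a_i\le(1+\varepsilon)V^*(x(t_i))$ proves (10).

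By (9), the state remains in a compact set and tends to zero as $i\to\infty$. On that set $|\dot x|$ is bounded by a constant times $|x|$, uniformly in $w\in W$. The origin cannot then be reached in finite time, so $t_i\to\infty$. □

**Remark 1.** When $\varepsilon=0$, the bound on $N$ does not depend on $\eta$. The final cost factor can therefore be made arbitrarily close to one with the same bound on the number of failures.

## 4. Lower bound for arbitrary controllers

Theorem 2 allows every failure to multiply the cost by a constant. We now show that this compounding cannot be avoided. From here on, $c,C$ denote positive absolute constants which may change between occurrences.

**Theorem 3.** *There are absolute constants $c_0,\beta_0,L_0>0$ with the following property. Let $L\ge L_0$, $0\le\varepsilon\le1/2$, and*

$$T=T(L,\varepsilon)=c_0\max\{L^2,\ e^{c_0\varepsilon L}\}.$$

*There is a design with $n=2L-1$, $m=L-1$, quadratic Critics, bounded $g$, $R=I$, and $Q=|x|^2$ outside the unit ball, which satisfies Assumption 1 with $\kappa=14$ and $\beta=\beta_0$. For every controller there is a globally Lipschitz $f\in\mathcal F_\varepsilon$ with $|f(x)|\le C|x|$ such that, from $x_0=(2,0,\dots,0)$,*

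$$V^*(x_0)\le24,\qquad \mathbb P\big(|x(t)|\ge2e^{2t}\text{ for all }t\le T\big)\ge\tfrac12.$$

### 4.1. Hiding a stabilizable plant behind an unstabilizable one

Write $x=(y,p,v)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. We use weights $w=(1,\theta)$ with $|\theta|\le1$, and the Critics

$$V_\theta=3y^2+|p|^2+|v|^2-2y\,\theta^{\mathrm T}(p+v). \tag{11}$$

Their eigenvalues lie in $[2-\sqrt3,\,2+\sqrt3]$, so $\kappa=14$ suffices. The true $\theta$ will always be a unit vector.

We shall construct an unstabilizable *decoy* drift $f^0$. Let $H^0_\theta$ be the residual of $V_\theta$ for this drift, and write $s_\pm=\max\{\pm s,0\}$. Following the converse HJB idea of Nevistić and Primbs (1996), define

$$S_\theta=\{|H^0_\theta|>\varepsilon Q\},\qquad f^\theta=f^0-\operatorname{sgn}(H^0_\theta)\big(|H^0_\theta|-\varepsilon Q\big)_+\frac{\nabla V_\theta}{|\nabla V_\theta|^2}, \tag{12}$$

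with $f^\theta(0)=0$. The residual of $V_\theta$ for $f^\theta$ is $H^0_\theta$ clipped to $[-\varepsilon Q,\varepsilon Q]$. Thus $f^\theta\in\mathcal F_\varepsilon$ whenever it is locally Lipschitz. Moreover $f^\theta=f^0$ outside $S_\theta$.

**Lemma 4.** *Let $\theta$ be random and independent of the controller's seed. Suppose that, with probability at least $1/2$, the trajectory produced on $f^0$ avoids $S_\theta$ up to time $\tau$. Then for some fixed $\theta$, with probability at least $1/2$, the controller produces the same state and input on $f^\theta$ as on $f^0$ up to time $\tau$.*

**Proof.** A decoy solution which avoids $S_\theta$ also solves the closed loop for $f^\theta$. Apply uniqueness and average over $\theta$. If the decoy solution blows up earlier without meeting $S_\theta$, so does the solution for $f^\theta$. □

For $y\ne0$ put

$$\nu=v/y,\qquad z=\nu\min\{1,\,3/|\nu|\}.$$

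Membership in $S_\theta$ will require $z$ to lie in a small set depending on $\theta$. A slow curve is unlikely to find such a set. Split the indices into $\mathcal I=\{1,\dots,\lfloor m/2\rfloor\}$ and its complement $\mathcal J$.

**Lemma 5.** *Let $z(t)$, $0\le t\le\tau$, be a fixed $\Lambda$-Lipschitz curve in the ball of radius 3 in $\mathbb R^m$.*

a. *If $\theta$ is uniform on the unit sphere and $s>0$, then*
$$\mathbb P\big(\exists t:\ |\theta^{\mathrm T}z(t)|>2s\big)\le2(1+\Lambda\tau/s)e^{-ms^2/18}.$$

b. *If $(i,j)$ is uniform on $\mathcal I\times\mathcal J$, then*
$$\mathbb P\big(\exists t:\ |z_i(t)|>\tfrac14,\ |z_j(t)|>\tfrac14\big)\le C(1+\Lambda\tau)/m^2.$$

**Proof.** The curve lies within distance $s$ of a set of at most $1+\Lambda\tau/s$ of its points. For (a), apply at each point the spherical cap bound $\mathbb P(|\theta^{\mathrm T}e|>t)\le2e^{-mt^2/2}$ for $|e|=1$ (Ball, 1997). For (b), take $s=1/8$. Each point has fewer than $576$ coordinates of magnitude above $1/8$. □

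### 4.2. Construction of the decoy

Call $A(\nu)$, $|\nu|\le3$, a *test field* if it is a Lipschitz field of symmetric $m\times m$ matrices with

$$0\preceq A(\nu)\preceq72I,\qquad \nu^{\mathrm T}A(\nu)\nu\le\tfrac34. \tag{13}$$

Let $\chi(x)=\min\{1,|x|\}$.

**Lemma 6.** *Take $Q=\chi^2|x|^2$, $R=I$ and the Critics (11). For every test field there are a bounded Lipschitz $g$ and a drift $f^0$ with the following properties.*

a. *Assumption 1 holds with an absolute $\beta$. The drifts $f^0$ and $f^\theta$ are globally Lipschitz and have norm at most $C\chi^2|x|$.*

b. *Under $f^0$ and any input, $\dot y=2\chi^2y$. When $y\ne0$, also $|\dot z|\le C$.*

c. *For $|\theta|=1$, we have $|H^0_\theta|\le C\,|1-\theta^{\mathrm T}A(\nu)\theta|\,Q$ if $|v|<3|y|$, and $H^0_\theta=0$ otherwise.*

**Proof.** We first work on $x\ne0$ with $Q=|x|^2$, and insert $\chi$ at the end.

*Step 1: cancelling the terms linear in $\theta$.* For a symmetric matrix $M(x)\succeq I$ and a scalar $q(x)$, consider the plant

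$$\begin{aligned}\dot y&=2y,\\ \dot p&=Mp-2p-4v-q(p-v)+M^{1/2}u,\\ \dot v&=2v+q(p-v).\end{aligned} \tag{14}$$

Here $\mu_\theta=-M^{1/2}(p-y\theta)$, and

$$\nabla V_\theta^{\mathrm T}f^0=12y^2+2p^{\mathrm T}Mp-4|p|^2-8p^{\mathrm T}v+4|v|^2-2q|p-v|^2-2y\theta^{\mathrm T}Mp.$$

The last term cancels the cross term of $-|\mu_\theta|^2$. For $|\theta|=1$ we obtain

$$H^0_\theta=b+p^{\mathrm T}(M-I)p-y^2\theta^{\mathrm T}(M-I)\theta-2q|p-v|^2, \tag{15}$$

where $b=12y^2-2|p|^2-8p^{\mathrm T}v+5|v|^2$.

*Step 2: two positive denominators.* Let $\zeta$ be the function of $|v|/|y|$ which equals $1$ on $[0,2]$, equals $0$ on $[3,\infty]$, and is linear between. Write $A=A(\nu)$, with $\zeta A=0$ where $\zeta=0$. With $K=505$, put

$$\Delta=\zeta\,(y^2-p^{\mathrm T}Ap)+K|p-v|^2.$$

Where $\zeta>0$, (13) gives

$$p^{\mathrm T}Ap\le\tfrac76v^{\mathrm T}Av+7(p-v)^{\mathrm T}A(p-v)\le\tfrac78y^2+504|p-v|^2.$$

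Hence $\Delta\ge\zeta y^2/8+|p-v|^2$. We claim that

$$b\ge0\ \Rightarrow\ \Delta\ge c|x|^2,\qquad\qquad b\le0\ \Rightarrow\ |p|^2-y^2\ge c|x|^2. \tag{16}$$

If $|v|\le2|y|$, the first implication is immediate because $\zeta=1$. If $|v|>2|y|$, use

$$b=12y^2-5|v|^2-12v^{\mathrm T}(p-v)-2|p-v|^2.$$

Then $b\ge0$ forces $|p-v|\ge|v|/6$, which again gives the first implication. For the second, use

$$b=12y^2+5\big|v-\tfrac45p\big|^2-\tfrac{26}5|p|^2.$$

Then $b\le0$ forces $y^2\le\frac{13}{30}|p|^2$ and $|v|\le2|p|$.

*Step 3: the choice of $M$ and $q$.* Define

$$\omega_+=\frac{b_+}{\Delta},\qquad \omega_-=\frac{b_-}{|p|^2-y^2},\qquad M=(1+\omega_-)I+\omega_+\zeta A,\qquad q=\tfrac12K\omega_+,$$

where a quotient is zero if its numerator is zero. By (16), these functions are bounded by absolute constants. They are homogeneous of degree zero and locally Lipschitz on $x\ne0$. The singularity of $\zeta A$ at $y=v=0$ does not matter, since $b<0$ near such points. Substitution in (15) gives

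$$H^0_\theta=b+b_--b_++\omega_+\zeta y^2(1-\theta^{\mathrm T}A\theta)=\omega_+\zeta y^2(1-\theta^{\mathrm T}A\theta).$$

This proves (c).

*Step 4: the speed limit.* From (14), $\dot\nu=q\,(p/y-\nu)$. If $q\ne0$, then

$$b=12y^2+13|v|^2-2|p+2v|^2>0,$$

so $|p|\le C(|y|+|v|)$. Therefore $|\dot\nu|\le C(1+|\nu|)$ for every input, and $|\dot z|\le C$.

*Step 5: regularity.* The matrix square root is Lipschitz on $\{M\succeq I\}$, and $|\mu_\theta|^2\le2\|M\||x|^2$ for $|\theta|\le1$. Both $f^0$ and $f^\theta$ are positively homogeneous of degree one and locally Lipschitz off the origin, hence globally Lipschitz. Their norms are at most $C|x|$, because $|H^0_\theta|\le C|x|^2$ and $|\nabla V_\theta|\ge c|x|$.

Finally replace $(Q,g,f^0,f^\theta)$ by $(\chi^2Q,\chi g,\chi^2f^0,\chi^2f^\theta)$. This makes $g$ globally Lipschitz. It multiplies the residuals and $|\mu_\theta|^2$ by $\chi^2$, preserves (12), and can only reduce $|\dot\nu|$. Statements (a)–(c) follow. □

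For a perfect Critic we need a test field which makes most residuals vanish exactly.

**Lemma 7.** *For $(i,j)\in\mathcal I\times\mathcal J$, let $\theta_{ij}$ have entries $1/\sqrt2$ in positions $i,j$ and zeros elsewhere. There is a test field such that $\theta_{ij}^{\mathrm T}A(\nu)\theta_{ij}=1$ unless both $|\nu_i|>1/4$ and $|\nu_j|>1/4$.*

The proof is in the Appendix.

### 4.3. Proof of the lower bound

**Proof of Theorem 3.** Fix a decoy trajectory of duration $\tau$, with any initial state and any input. If $y(0)=0$, then $y\equiv0$ and the trajectory never meets $S_\theta$. Otherwise $z$ is $C$-Lipschitz, and $z=\nu$ on $S_\theta$. We consider two choices of test field.

First take the field of Lemma 7, with $\theta$ uniform among the $\theta_{ij}$. By Lemmas 6(c) and 5(b), the trajectory meets $S_\theta$ with probability at most $C(1+\tau)/L^2$.

Second, for $\varepsilon>0$, take $\theta$ uniform on the sphere and

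$$A(\nu)=I-\frac{\nu\nu^{\mathrm T}}{\max\{1,|\nu|^2\}}.$$

This is a test field, and

$$0\le1-\theta^{\mathrm T}A(\nu)\theta\le(\theta^{\mathrm T}\nu)^2. \tag{17}$$

Hence $S_\theta\subset\{|\theta^{\mathrm T}z|>c\sqrt\varepsilon\}$. By Lemma 5(a), the probability of meeting it is at most

$$C(1+\tau)\,\varepsilon^{-1/2}e^{-2c_1\varepsilon L}$$

for an absolute $c_1\in(0,1)$.

Use the second choice if $e^{c_1\varepsilon L}>L^2$, and the first otherwise. When the second is used, $\varepsilon L>1$, so $\varepsilon^{-1/2}\le L^{1/2}\le e^{c_1\varepsilon L}$. For sufficiently small $c_0$ we obtain in both cases

$$\mathbb P(\text{the trajectory meets }S_\theta)\le\frac{1+\tau}{6T}. \tag{18}$$

Choose $L_0$ so that $T\ge1$. The trajectory that a controller produces on the decoy is independent of $\theta$, so (18) and Lemma 4 apply with $\tau=T$. From $x_0$ that trajectory has $y(t)=2e^{2t}$. Finally, Lemma 1 gives $V^*(x_0)\le V_\theta(x_0)/(1-\varepsilon)\le24$. □

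**Remark 2.** Eq. (17) explains the threshold. For a random unit vector, $\theta^{\mathrm T}\nu$ has size $L^{-1/2}$. The decoy cancels this linear term and exposes only its square, which has size $1/L$.

### 4.4. The price of adaptation

**Theorem 4.** *Fix $\kappa\ge14$ and $\beta\ge\beta_0$. The following hold as $L\to\infty$.*

i. *If $0\le\varepsilon\le L^{-\alpha}$ with fixed $\alpha>1$, then $\log\Pi=\Theta(L^2)$.*

ii. *If $\varepsilon=L^{-\alpha}$ with fixed $0<\alpha<1$, then $\log\log\Pi$ is $\Omega(L^{1-\alpha})$ and $O(L^{1-\alpha}\log L)$.*

iii. *If $\varepsilon\in(0,1)$ is fixed, then $\log\log\Pi=\Theta(L)$.*

**Proof.** On the event in Theorem 3 we have $J\ge e^{4T}-1$. Hence $\Pi\ge(e^{4T}-1)/48$. For $\varepsilon>1/2$ use $\mathcal F_{1/2}\subset\mathcal F_\varepsilon$. The upper bounds follow from (10) with $i=0$ and parts ii–iv of Theorem 1. Take $\eta=1/2$ in the first two cases and $\eta=(1+\varepsilon)/2$ in the third. □

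## 5. Online operation of the Actor/Critic structure

The controller of Section 3 has the hybrid form proposed by Vrabie and Lewis (2009), in which a supervisor retunes a continuous-time Actor at discrete instants. In addition to the reinforcement integrator it needs the matrix integrator

$$G_i=\tfrac14\int_{t_i}^{t_{i+1}}\nabla\varphi\,gR^{-1}g^{\mathrm T}\nabla\varphi^{\mathrm T}\,dt.$$

The control mismatch term in (5) equals $(w-w_i)^{\mathrm T}G_i(w-w_i)$, so the supervisor stores one quadratic per failure. The state is never differentiated. Event-triggered sampling enforces (6), which is why no growth bound on $f$ is needed.

If the state is reset, the supervisor can discard the current evaluation and keep $W_i$. The proof of Theorem 1 does not use continuity between evaluations, so it bounds the failures over all runs together. All but at most $N$ runs are then within the factor $(1+\varepsilon)/(1-\eta)$ of optimal from their start.

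Policy selection minimizes a linear function under nonconvex quadratic constraints. We make no claim that this step can be performed in polynomial time.

## 6. Examples

The two examples below show that exponentially long learning is caused neither by the state dependence of $g$ nor by the absence of an admissible policy.

### 6.1. Example 1: constant input matrix and quadratic cost

Keep the Critics (11), and take

$$Q=y^2+|p|^2+6|v|^2,\qquad R=I,\qquad gu=(0,\sqrt{13}\,u,0).$$

Assumption 1 holds with $\kappa=14$ and $\beta=26$.

**Theorem 5.** *Let $0<\varepsilon\le1/2$ and $\varepsilon^2L\ge C$. For every controller there is a globally Lipschitz $f\in\mathcal F_\varepsilon$ such that, from $x_0=(2,0,0)$, we have $V^*(x_0)\le24$ and, with probability at least $1/2$,*

$$|x(t)|\ge2e^{2t}\qquad\text{for all }t\le c\,\varepsilon^2e^{c\varepsilon^2L}.$$

**Proof.** Let $\zeta\in[0,1]$ now be a Lipschitz function of $|y|/|x|$, equal to $0$ below $\varepsilon/32$ and to $1$ above $\varepsilon/16$. Take the decoy

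$$f^0=(2y,\ \ 6p-5\zeta v,\ \ 5\zeta p-3v).$$

Both $f^0$ and the drifts (12) are globally Lipschitz, by homogeneity. Substitution in (2) gives, for $|\theta|=1$,

$$H^0_\theta=y\,\theta^{\mathrm T}\big(10(1-\zeta)p+(2+10\zeta)v\big).$$

Thus $|H^0_\theta|\le16|y||x|$, which is at most $\varepsilon Q$ wherever $\zeta<1$. Where $\zeta=1$,

$$\frac{|H^0_\theta|}{Q}\le\frac{12|\theta^{\mathrm T}\nu|}{1+|\nu|^2}\le12|\theta^{\mathrm T}z|.$$

Moreover $\dot\nu=5\zeta p/y-5\nu$, so $|\dot z|\le160/\varepsilon+15$ for every input. Apply Lemma 5(a) with $s=\varepsilon/24$, and then Lemma 4. The bound on $V^*(x_0)$ follows from Lemma 1. □

For every fixed positive residual, the transient is therefore doubly exponential in the state dimension.

### 6.2. Example 2: an admissible policy and restarts

We now allow the learner to experiment before it is judged. It chooses initial states freely and performs runs of durations $\tau_1,\tau_2,\dots$, adaptively and at no cost. Its *effort* is $\sum_j(1+\tau_j)$. It then controls the plant from $x_0=(2,0,0)$. This protocol includes integral policy iteration with any sample time.

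**Theorem 6.** *Let $L\ge L_0$, $0<\varepsilon\le1/2$, $T=T(L,\varepsilon/2)$ and $28/\varepsilon\le\Gamma\le e^T$. There are a design satisfying Assumption 1 with absolute constants, and a family of drifts in $\mathcal F_\varepsilon$, such that:*

i. *every member has $V^*(x_0)\le24$;*

ii. *one known policy globally stabilizes every member, with cost at most $C\Gamma|x|^2$ from each state $x$;*

iii. *every learner with effort at most $T$ incurs, on some member, a final cost of at least $\Gamma$ with probability at least $1/2$.*

**Proof.** Take the design, the drifts $f^\theta$ and the sets $S_\theta$ of Theorem 3 for $\varepsilon/2$. Put $\gamma=\Gamma^{-1/2}$. Add a scalar input $u_0$, with penalty $u_0^2$, acting through the field $\gamma\chi\,x/|x|$. This changes the residual by an amount

$$\gamma^2\chi^2V_\theta^2/|x|^2\le14\gamma^2Q\le\varepsilon Q/2.$$

Hence $f^\theta\in\mathcal F_\varepsilon$, the constant $\beta$ increases by at most $1/4$, and (i) follows from Lemma 1.

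Let $|f^\theta|\le C_1\chi^2|x|$. The policy $u=0$, $u_0=-(C_1+1)\chi|x|/\gamma$ gives $\frac d{dt}|x|^2\le-2Q$ and $r\le C\Gamma Q$. This proves (ii).

The new input is radial. It leaves the equation for $\nu$ unchanged and preserves the sign of $y$, so (18) holds for every decoy run. Consider the experiments together with the first $T$ time units of the final run. On the decoy they meet $S_\theta$ with probability at most $(T+1+T)/(6T)\le1/2$. The argument of Lemma 4, applied run by run, reduces (iii) to bounding the final cost on the decoy.

If $\int_0^Tu_0^2\,dt\ge\Gamma$, the bound holds. Otherwise, as long as $y\ge1$ we have $|\dot y-2y|\le\gamma|u_0|$, and the Cauchy–Schwarz inequality gives

$$e^{-2t}y(t)\ge2-\gamma\int_0^te^{-2s}|u_0|\,ds\ge\tfrac32.$$

Thus $y(t)\ge e^{2t}$ on $[0,T]$, and the cost is at least $(e^{4T}-1)/4\ge\Gamma$. □

Take, for instance, $\varepsilon=L^{-1/2}$ and $\Gamma=28\sqrt L$. The residual tends to zero, yet effort $e^{c\sqrt L}$ can leave any learner a factor $\sqrt L$ from optimal. The plants here vary with $L$, so this does not contradict convergence statements for a fixed plant. It shows that a vanishing residual alone cannot give a polynomial bound on learning time.

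## 7. Conclusions

Under Assumption 1, a Critic with global relative HJB residual below one is sufficient for direct adaptive regulation of a plant with unknown drift. After finitely many failed evaluations the cost is within $(1+\varepsilon)/(1-\eta)$ of optimal, for any chosen $\eta\in(\varepsilon,1)$. The worst-case price is exponential in $L^2$ when the residual is polynomially smaller than $1/L$. It is doubly exponential when the residual is polynomially larger, and no controller avoids this.

Theorem 4 leaves a factor $\log L$ in its second case and does not determine the price at $\alpha=1$. The price for a fixed state or input dimension, and the effect of measurement noise, are not addressed here.

## Appendix

**Proof of Lemma 3.** Each $h_i^k$ has degree at most $2k$, so the matrix $(h_i(w_j)^k)$ has rank $d\le D$. Write its entries as $\xi_i^{\mathrm T}\psi_j$, where the $\xi_i$ span $\mathbb R^d$. Put

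$$\Sigma=\sum_{i=1}^N\xi_i\xi_i^{\mathrm T},\qquad s=(\sigma/B)^{2k},\qquad \Sigma_j=s\Sigma+\sum_{i<j}\xi_i\xi_i^{\mathrm T}.$$

The hypotheses give

$$\psi_j^{\mathrm T}\Sigma_j\psi_j\le sNB^{2k}+N\sigma^{2k}=2N\sigma^{2k}.$$

Since $\xi_j^{\mathrm T}\psi_j=1$, the Cauchy–Schwarz inequality yields

$$\frac{\det\Sigma_{j+1}}{\det\Sigma_j}=1+\xi_j^{\mathrm T}\Sigma_j^{-1}\xi_j\ge1+\frac1{2N\sigma^{2k}}.$$

The product of these ratios over $j=1,\dots,N$ is $\det((1+s)\Sigma)/\det(s\Sigma)=(1+1/s)^d$. Taking logarithms gives (7). □

**Proof of Lemma 7.** For a vector $a\ne0$ put

$$P(a)=I-\frac{aa^{\mathrm T}}{|a|^2}+\frac{\operatorname{diag}(a_i^2)}{|a|^2},$$

and let $P(0)=I$. This matrix has unit diagonal and satisfies $0\preceq P(a)\preceq2I$ and $a^{\mathrm T}P(a)a\le\max_ia_i^2$.

Fix $z$ with $|z|\le3$. Let $\mathcal I_1\subset\mathcal I$ and $\mathcal J_1\subset\mathcal J$ be the indices at which $z$ has magnitude above $1/2$. There are fewer than $36$ of them in total. Choose $s,t\ge0$ with

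$$s^2+t^2=2,\qquad s\sum_{i\in\mathcal I_1}|z_i|=t\sum_{j\in\mathcal J_1}|z_j|.$$

Define $\xi_i=s\operatorname{sgn}z_i$ on $\mathcal I_1$ and $\xi_j=-t\operatorname{sgn}z_j$ on $\mathcal J_1$. Let $A_z$ be block diagonal, with blocks

$$\xi\xi^{\mathrm T},\qquad s^2P(z|_{\mathcal I\setminus\mathcal I_1}),\qquad t^2P(z|_{\mathcal J\setminus\mathcal J_1})$$

on $\mathcal I_1\cup\mathcal J_1$, $\mathcal I\setminus\mathcal I_1$ and $\mathcal J\setminus\mathcal J_1$ respectively. Then $0\preceq A_z\preceq72I$. The first block annihilates the corresponding part of $z$, so

$$z^{\mathrm T}A_zz\le(s^2+t^2)/4=\tfrac12.$$

The diagonal of $A_z$ equals $s^2$ on $\mathcal I$ and $t^2$ on $\mathcal J$. Hence $\theta_{ij}^{\mathrm T}A_z\theta_{ij}=1+(A_z)_{ij}$, which equals $1$ unless $(i,j)\in\mathcal I_1\times\mathcal J_1$.

Each $z$ has an open neighborhood of radius less than $1/4$ on which $\nu^{\mathrm T}A_z\nu<3/4$. Cover the ball by finitely many of these neighborhoods. Take a subordinate Lipschitz partition of unity $\{\pi_z\}$, and set $A(\nu)=\sum_z\pi_z(\nu)A_z$. Conditions (13) hold by convexity.

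If $\theta_{ij}^{\mathrm T}A(\nu)\theta_{ij}\ne1$, then some $z$ within $1/4$ of $\nu$ has $|z_i|,|z_j|>1/2$. Therefore $|\nu_i|,|\nu_j|>1/4$. □

## References

Alon, N. (2009). Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18, 3–15.

Angeli, D., & Mosca, E. (2002). Lyapunov-based switching supervisory control of nonlinear uncertain systems. *IEEE Transactions on Automatic Control*, 47, 500–505.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of geometry*. Cambridge University Press.

Bian, T., & Jiang, Z.-P. (2022). Reinforcement learning and adaptive optimal control for continuous-time nonlinear systems: A value iteration approach. *IEEE Transactions on Neural Networks and Learning Systems*, 33, 2781–2790.

Chen, X., Ghai, U., Hazan, E., & Megretski, A. (2021). Robust online control with model misspecification. arXiv:2107.07732.

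Chen, X., & Hazan, E. (2021). Black-box control for linear dynamical systems. *Conference on Learning Theory*. arXiv:2007.06650.

Du, S. S., Kakade, S. M., Wang, R., & Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *International Conference on Learning Representations*.

Du, S. S., Lee, J. D., Mahajan, G., & Wang, R. (2020). Agnostic Q-learning with function approximation in deterministic systems: Tight bounds on approximation error and sample complexity. arXiv:2002.07125.

Fu, M., & Barmish, B. R. (1986). Adaptive stabilization of linear systems via switching control. *IEEE Transactions on Automatic Control*, 31, 1097–1103.

Ho, D., Le, H. M., Doyle, J. C., & Yue, Y. (2021). Online robust control of nonlinear systems with large uncertainty. arXiv:2103.11055.

Jiang, Y., & Jiang, Z.-P. (2015). Global adaptive dynamic programming for continuous-time nonlinear systems. *IEEE Transactions on Automatic Control*, 60, 2917–2929.

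Kamalapurkar, R., Walters, P., & Dixon, W. (2013). Concurrent learning-based approximate optimal regulation. arXiv:1304.3477.

Kumar, P. R., & Becker, A. (1982). A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control*, 27, 137–146.

Lattimore, T., Szepesvári, C., & Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *International Conference on Machine Learning*.

Lopez, B. T., & Slotine, J.-J. E. (2021). Adaptive variants of optimal feedback policies. arXiv:2104.02709.

Nevistić, V., & Primbs, J. A. (1996). *Constrained nonlinear optimal control: A converse HJB approach*. Technical report, California Institute of Technology.

Russo, D., & Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems*, 26.

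Safonov, M. G., & Tsao, T.-C. (1997). The unfalsified control concept and learning. *IEEE Transactions on Automatic Control*, 42, 843–847.

Vamvoudakis, K. G., & Lewis, F. L. (2010). Online actor–critic algorithm to solve the continuous-time infinite horizon optimal control problem. *Automatica*, 46, 878–888.

Vrabie, D., & Lewis, F. (2009). Neural network approach to continuous-time direct adaptive optimal control for partially unknown nonlinear systems. *Neural Networks*, 22, 237–246.

Wen, Z., & Van Roy, B. (2013). Efficient reinforcement learning in deterministic systems with value function generalization. arXiv:1307.4847.
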